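# Worst-Case Influence under Limited Independence Approximates Every Normalized Monotone Set Function

Claude

*Autonomous unpublished manuscript*

## Abstract

Expected influence is submodular when edges are mutually independent. It is also submodular when only the marginals are known and the worst coupling is used. We study the models in between, in which the worst case is taken over all $t$-wise independent couplings. For every $t\ge2$, we show that the worst-case fraction of influenced nodes in a directed acyclic network can approximate any nondecreasing $[0,1]$-valued function of the seeds chosen from a designated set, provided that the function vanishes on the empty set. The construction is efficient enough to give strong lower bounds. For every $\epsilon>0$ there is a $\delta>0$ such that, on $n$-node networks with $2\le t\le n^\delta$, approximating the optimal value within a factor $n^{1-\epsilon}$ is $\Sigma_2^p$-hard. Unless P = NP, no efficient algorithm comes within this factor of the best single seed, even if it may use $n^\delta$ seeds. The bounds extend to conditional value at risk at any fixed level. Thus the tractability of correlation robust influence maximization does not survive even the knowledge that the edges are uncorrelated.

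## 1 Introduction

A firm that seeds a product in a social network must make some assumption about how the ties of that network depend on one another. In a live-edge model, each edge $e$ of a directed graph $G=(V,E)$ with $n=|V|$ is live with a known probability $p_e$. The random vector $\tilde{\mathbf c}\in\{0,1\}^E$ records the live edges. A seed set $S$ influences the $R(\tilde{\mathbf c},S)$ nodes that it reaches along them, including itself.

The independent cascade model of [Kempe et al., 2003] uses the product distribution $\theta_{ic}$. Its expected influence $f^{ic}$ is submodular. [Chen et al., 2025] drop independence altogether and minimize expected influence over all couplings of the marginals. A minimum of submodular functions need not be submodular, but they prove that their function $f^{corr}$ is. They also compute it in polynomial time and extend both results to conditional value at risk (CVaR). To reduce its pessimism, they mix it with $f^{ic}$.

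A more direct way to reduce pessimism is to use more information. A firm may know, for example, that its edges are uncorrelated, while knowing nothing about higher-order dependence. Let $\Theta_t$ be the set of distributions with marginals $(p_e)$ under which every $t$ or fewer edges are mutually independent, and define

$$f_t(S):=\min_{\theta\in\Theta_t}\mathbb E_\theta[R(\tilde{\mathbf c},S)].\qquad(t\text{-Wise Robust Influence})$$

Then

$$f^{corr}=f_1\le f_2\le\dots\le f_{|E|}=f^{ic}.$$

The greedy algorithm works at both ends of this chain. We ask how far the results for $f_1$ extend along it, and find that they stop at $t=1$. From $t=2$ onward, the function $f_t/n$ can approximate every normalized nondecreasing set function.

### 1.1 Contributions

All of our lower bounds hold on directed acyclic networks.

1. In Section 3 we construct, for each $t\ge2$, a *fork* of size polynomial in $t$. With high probability, a $t$-wise independent adversary can cut off either of its two outputs, but cannot cut off both (Theorem 1). Forks simulate circuits with universally quantified inputs (Theorem 2). This gives the approximation of arbitrary normalized nondecreasing set functions (Theorem 3).

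2. In Section 4 we show that, for $2\le t\le n^{\delta(\epsilon)}$, evaluation is coNP-hard and optimization is $\Sigma_2^p$-hard within a factor $n^{1-\epsilon}$. Unless P = NP, using $n^{\delta(\epsilon)}$ seeds in place of one does not overcome this factor (Theorem 4).

3. In Section 5 an elementary $O(n/t)$-approximation for $t\le n$ shows that the range of $t$ must depend on $\epsilon$. We also consider the mixture $\lambda f^{ic}+(1-\lambda)f_t$ with fixed $\lambda$ and $t\ge2$. Its approximation threshold for one seed is $\lambda$, unless NP $\subseteq$ BPP.

4. In Section 6 we extend the lower bounds to worst-case CVaR at any fixed level.

| | $t=1$ | $2\le t\le n^{\delta(\epsilon)}$ (this paper) | Independent cascade |
|---|---|---|---|
| Submodular | Yes | No | Yes |
| Evaluation | P | coNP-hard within $n^{1-\epsilon}$ | Approximable by sampling |
| Maximization | $1-1/e$ | NP-hard within $n^{1-\epsilon}$, even for one seed | $1-1/e-\epsilon$ |

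Table 1: Influence maximization by order of independence.

## 2 Related Work and Preliminaries

Hardness factors of $n^{1-\epsilon}$ are known for other influence models. [Kempe et al., 2003] obtain one for fixed node thresholds, where conjunctions are part of the diffusion rule. [He and Kempe, 2016] obtain one for a ratio objective over a list of models or over intervals of edge probabilities, even with a logarithmic factor of extra seeds. Other forms of uncertainty are treated by [Kalimeris et al., 2019] and [Staib et al., 2019]. In our setting, diffusion is ordinary reachability, the edge probabilities are exact, and they determine the ambiguity set. Conjunctions must therefore be produced by limited independence itself.

Probability bounds from higher-order information can be hard to compute. Consistency of general bivariate marginals is NP-complete [Pitowsky, 1991], and [Kaski et al., 2026] prove hardness for optimal bounds on a union. Our moments are always consistent, since they are those of $\theta_{ic}$. In this special case there are positive results: [Ramachandra and Natarajan, 2023] give the largest probability of a union of pairwise independent events in closed form. [Ramachandra, 2026] studies the associated correlation gap for a given submodular function.

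Limited independence has also been studied for random graphs [Alon and Nussboim, 2008] and for percolation [Benjamini et al., 2012]. The latter paper shows that, on lattices and regular trees, it can either create or destroy an infinite cluster. We need an adversary with a more delicate ability, namely to destroy either of two connections but not both. We are not aware of an earlier representation or inapproximability theorem for $f_t$ with $t\ge2$.

Several ingredients have precedents.

- The hidden bit of Lemma 1 is a one-sided relative of approximate resilience [Dachman-Soled et al., 2015]. It uses the fact that a product of uniform permutations is independent of any proper subset of its factors, as in [Kilian, 1988].
- Giving conditionally independent blocks a shared source of randomness resembles the $(u\mid u+v)$ construction in [Benjamini et al., 2012].
- Error reduction by composition goes back to [Moore and Shannon, 1956].
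- The pruning argument for Theorem 4(c) is of the kind used for membership comparable sets [Ogihara, 1995].

Proofs appear in the Appendix.

### 2.1 Limited Independence

An edge is *sure* if $p_e=1$. We treat its state as the constant 1. Logarithms are in base 2. Three immediate facts are used throughout.

- **(F1)** Restricting a $t$-wise independent distribution to a subset of the edges preserves $t$-wise independence.
- **(F2)** A polynomial of degree at most $t$ in $\tilde{\mathbf c}$ has the same mean under every $\theta\in\Theta_t$.
- **(F3)** Partition $E$ into $E_1$ and $E_2$. If $E_1$ is $t$-wise independent, and $E_2$ is $t$-wise independent with the prescribed marginals given each outcome on $E_1$, then $E$ is $t$-wise independent.

## 3 The $t$-Wise Robust Influence Function

A small network shows how two seeds can complement each other.

**Example 1.** Take edges $(a,u),(b,u),(u,v),(v,w)$, each with probability $1/2$. Join $w$ to $M$ further nodes by sure edges.

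Against the seed $a$, make the three edges from $a$ to $w$ uniform subject to an even number being live, and draw $(b,u)$ independently. This distribution is pairwise independent and $w$ is never reached. Hence $f_2(\{a\})=f_2(\{b\})\le3$.

Now seed both nodes. The last two edges are both live with probability $1/4$. By the one-sided Chebyshev inequality, four pairwise independent fair bits take any given value with probability at most $1/5$. Thus $w$ is reached with probability at least $1/4-1/5$, and $f_2(\{a,b\})\ge M/20$.

This conjunction succeeds too rarely to be used in a circuit. The usual analysis of parallel repetition does not apply, because the adversary may correlate the copies. Our main task is to build a reliable version for every $t$. It is convenient to describe it with the edges reversed.

**Definition 1.** A *$(t,\eta,\beta)$-fork* is an acyclic network with a source $s$ of in-degree zero and outputs $a,b$ of out-degree zero, satisfying two conditions.

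1. Under every $\theta\in\Theta_t$, the fork *fails*, meaning that $s$ reaches neither output, with probability at most $\eta$.
2. For each output there is a *blocking distribution* in $\Theta_t$ under which the fork *leaks*, meaning that $s$ reaches that output, with probability at most $\beta$.

**Theorem 1.** *For $t\ge2$ and $\eta,\beta\in(0,1/4)$, a $(t,\eta,\beta)$-fork can be constructed in time polynomial in $t$, $1/\eta$ and $\log(1/\beta)$.*

### 3.1 Relays and Hidden Bits

We first build a substitute for an edge. Up to a small error, it is switched off by a bit that no small set of edges can detect.

**Lemma 1 (Relay).** *Let $\ell\ge1$ and $m\ge4$ be integers, let $\mu=1/m$, and let $\zeta\in(0,1)$. In time polynomial in $\ell,m,1/\zeta$, one can construct an acyclic network with an entry and an exit that has the following properties.*

1. *The number $Z$ of live entry-to-exit paths is a polynomial of degree $\ell$. Under $\theta_{ic}$, $\mathbb EZ=\mu$ and $\mathbb E[Z(Z-1)]\le2\mu^2$.*
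2. *There is a bit $\xi\sim\mathrm{Bernoulli}(2\mu)$, coupled with $\tilde{\mathbf c}\sim\theta_{ic}$, that is independent of every set of fewer than $\ell$ edges and satisfies $\mathbb P(Z\ge1,\ \xi=0)\le\zeta$.*

We call this network a *relay of mean $\mu$*, and $\xi$ its *hidden bit*.

Consider a network made of sure edges, relays with a common $\ell$, and other edges, which we call *plain*. Assign to each plain edge its state, as a bit of weight 1. Assign to each relay its hidden bit, with weight $\ell$.

**Lemma 2 (Lifting).** *Suppose that these bits have their prescribed marginals, and that every collection of total weight at most $t$ is mutually independent. Given the bits, sample the relays independently, each from its conditional distribution given its hidden bit. The resulting distribution of edges belongs to $\Theta_t$.*

### 3.2 Forks: Construction and Blocking Distributions

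Put $\ell=\lfloor t/2\rfloor$ and $r=t-2\ell+1$. Thus $r=1$ for even $t$ and $r=2$ for odd $t$. Let $\gamma$ be a sufficiently small power of $1/2$, and set

$$q=\gamma^{-2},\qquad \rho=32/q,\qquad \pi=c\gamma.$$

Here $c$ is a small absolute constant, also a power of $1/2$, supplied by Lemma 4. All constants implicit in this subsection and its proofs are absolute.

**The base network.** There is a node for each of the $q^2$ points of $\mathbb F_q^2$, each of the $q^2$ nonvertical lines, and each of the $q^3$ incident point-line pairs. The connections are as follows.

- A relay of mean $16/q$ joins the source to each incident pair.
- Sure edges join each pair to its point and to its line.
- A plain edge of probability $1-\gamma$ joins each point to $a$, and another joins each line to $b$.

**Selection.** Given a network with a source and two outputs, take $L=\gamma^{-3}$ disjoint copies. Join a new source to the source of each copy through a *selector*. Join the outputs of each copy to the corresponding two new outputs by sure edges.

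For even $t$, apply selection once to the base network, using relays of mean $\pi/2$ as selectors. For odd $t$, apply it first with plain edges of probability $\pi$, and then with relays of mean $\pi/2$. Call the result $H$. Each base copy in $H$ lies behind exactly $r$ selectors, whose bits have mean $\pi$.

**Lemma 3.** *Under every $\theta\in\Theta_t$, the network $H$ fails with probability $O(\gamma)$.*

The reason is that few incident pairs have dead edges at both their point and their line. To block $a$ alone, however, the adversary need only confine the live relays to points with dead edges. Doing so creates correlations. We do it only in the selected copies, and cancel the correlations in the others.

A *block* is a vector $(X,\xi_1,\dots,\xi_q)$. Here $X$ indicates that the edge from a given point to $a$ is dead, and the $\xi_j$ are the hidden bits of the $q$ pairs at that point.

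**Lemma 4.** *For sufficiently small absolute $c$ and all sufficiently small $\gamma$, there are block distributions $\nu_\sigma$, indexed by $\sigma\in\{0,1\}^r$, with the following properties.*

1. *Under each $\nu_\sigma$, $\mathbb EX=\gamma$ and $\mathbb E\xi_j=\rho$.*
2. *Under $\nu_{\mathbf 1}$, if $X=0$ then every $\xi_j=0$.*
3. *If $\sigma$ has independent $\mathrm{Bernoulli}(\pi)$ coordinates and the block is drawn from $\nu_\sigma$, then the coordinates of $\sigma$ and of the block are together $(r+1)$-wise independent.*

**Lemma 5.** *For each output of $H$, some $\theta\in\Theta_t$ makes the probability of reaching it at most $\zeta$ times the number of relays.*

Theorem 1 follows from Lemmas 3 and 5, together with a composition that reduces the leak probability.

### 3.3 Characterization of the Attainable Objectives

A fork makes the adversary choose the value of a Boolean variable. A reversed fork computes a conjunction. We say that a Boolean circuit $C$ *presents* $\varphi:2^T\to\{0,1\}$ if

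$$\varphi(A)=1\iff C(\mathbf 1_A,y)=1\text{ for every }y.$$

Circuits use AND, OR and NOT gates of fan-in at most two, and $|C|$ counts both gates and inputs.

**Theorem 2.** *There is an absolute constant $c_0$ with the following property. Let $C$ present a nondecreasing $\varphi:2^T\to\{0,1\}$ with $\varphi(\emptyset)=0$. Let $t\ge2$, $K\ge1$, $\eta\in(0,1)$ and $n\ge3$, and suppose that*

$$n\ge B:=\big(|C|\,t\,K\,\eta^{-1}\log n\big)^{c_0}.$$

*In time polynomial in $n$, one can construct an acyclic $n$-node network with $T\subseteq V$ and no edges entering $T$, such that for every $S\subseteq V$:*

*(a) if $\varphi(S\cap T)=1$, then $f_t(S)\ge(1-\eta)n$;*

*(b) if $\varphi(S\cap T)=0$ and $|S|\le K$, then $f_t(S)\le B$.*

Part (b) permits seeds anywhere in the network, including inside the gates.

**Theorem 3.** *Let $t\ge2$, $K\ge1$ and $\epsilon>0$. Let $T$ be finite, and let $g:2^T\to[0,1]$ be nondecreasing with $g(\emptyset)=0$. There is an acyclic network with $T\subseteq V$ in which*

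$$\left|\frac{f_t(S)}{n}-g(S\cap T)\right|\le\epsilon\qquad\text{for all }S\subseteq V\text{ with }|S|\le K.$$

Conversely, $f_t/n$ is always nondecreasing, takes values in $[0,1]$, and vanishes at $\emptyset$. Taking $K=|T|$, the theorem therefore identifies exactly the closure of the set of functions on $2^T$ that arise as $f_t/n$.

## 4 Optimization

We turn to the problem $\max_{|S|\le k}f_t(S)$.

**Example 2.** Fix $t\ge2$. Apply Theorem 2 to the conjunction of two terminals, with $K=2$ and $\eta=1/2$. Add two disjoint stars of sure edges, each with $\lceil B\rceil+1$ nodes. For $k=2$, the greedy algorithm selects the two star centers and obtains $(\log n)^{O(1)}$. The two terminals obtain at least $n/2$.

The next theorem shows that this failure is not specific to the greedy algorithm.

**Theorem 4.** *For every $\epsilon\in(0,1)$ there is a $\delta>0$ such that the following statements hold on acyclic networks. Here $t=t(n)\ge2$ is any polynomial-time computable order with $t(n)\le n^\delta$ for all large $n$.*

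*(a) Given a node $v$, it is coNP-hard to distinguish $f_t(\{v\})\ge n/2$ from $f_t(\{v\})\le n^{\epsilon/2}$.*

*(b) Given $k$, it is $\Sigma_2^p$-hard to distinguish $\max_{|S|\le k}f_t(S)\ge n/2$ from $\max_{|S|\le k}f_t(S)\le n^{\epsilon/2}$.*

*(c) Unless P = NP, no polynomial-time algorithm always returns a set $S$ with*

$$|S|\le n^\delta\qquad\text{and}\qquad f_t(S)\ge n^{-(1-\epsilon)}\max_{v\in V}f_t(\{v\}).$$

*The same holds for bounded-error randomized algorithms unless NP $\subseteq$ BPP.*

For fixed $t$, the class in (b) is the right one. The linear program defining $f_t(S)$ has at most $(|E|+1)^t$ equality constraints. A basic solution is therefore a polynomial-size certificate that $f_t(S)\le z$. It follows that deciding whether $\max_{|S|\le k}f_t(S)>z$ is $\Sigma_2^p$-complete for each fixed $t\ge2$.

## 5 Price of Correlations and Mixtures

The following elementary bound delimits Theorem 4. We do not claim that its dependence on $t$ is tight.

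**Proposition 1.** *In every network, $f_t(S)\ge\frac1{150}\min(1,t/n)\,f^{ic}(S)$ for every seed set $S$ and every $t\ge1$.*

Since $f_t\le f^{ic}$, greedy maximization of $f^{ic}$ gives a randomized $O(n/t)$-approximation for $f_t$ when $t\le n$. A polynomial improvement over the trivial factor $n$ is thus available when $t=n^{\Omega(1)}$. Theorem 4 excludes one when $2\le t=n^{o(1)}$, unless NP $\subseteq$ BPP.

The mixture $\lambda f^{ic}+(1-\lambda)f_1$ of [Chen et al., 2025] retains the greedy guarantee for every $\lambda$. This property also stops at $t=1$.

**Corollary 1.** *Fix $t\ge2$, $\lambda\in(0,1)$ and $\epsilon>0$. For maximizing $\lambda f^{ic}+(1-\lambda)f_t$, randomized polynomial time achieves the ratio $\lambda(1-1/e)-\epsilon$, and achieves $\lambda-\epsilon$ when $k=1$. Unless NP $\subseteq$ BPP, it cannot achieve $\lambda+\epsilon$, even when $k=1$.*

For one seed, the best efficient guarantee is therefore obtained by ignoring the robust term.

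## 6 $t$-Wise Robust CVaR

For $\alpha\in(0,1]$, let $CVaR_\alpha(R)=\alpha^{-1}\int_0^\alpha F_R^{-1}(u)\,du$ be the average of the lower $\alpha$-tail of $R$. [Chen et al., 2025] prove that its minimum over $\Theta_1$ is submodular and efficiently computable.

**Corollary 2.** *For each fixed $\alpha\in(0,1]$, Theorem 4 remains true when $f_t(S)$ is replaced by $\min_{\theta\in\Theta_t}CVaR_\alpha(R(\tilde{\mathbf c},S))$.*

## 7 Conclusions and Extensions

The good behavior of correlation robust influence depends on the adversary's complete freedom to couple the marginals. Requiring pairwise independence, or any higher fixed order, allows essentially arbitrary monotone objectives and removes the approximation guarantee.

Our networks are directed, have unequal edge probabilities, and depend on $t$. The adversary also observes the seed set. Undirected networks, a common edge probability, and seed sets hidden from the adversary are not covered by our proofs.

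## References

[Alon and Chung, 1988] Alon, N. and Chung, F. R. K. Explicit construction of linear sized tolerant networks. *Discrete Mathematics*, 72.

[Alon and Nussboim, 2008] Alon, N. and Nussboim, A. $k$-wise independent random graphs. *FOCS*. arXiv:0804.1268.

[Benjamini et al., 2012] Benjamini, I., Gurel-Gurevich, O., and Peled, R. On $K$-wise independent distributions and Boolean functions. arXiv:1201.3261.

[Chen et al., 2025] Chen, L., Lim, C. C., Padmanabhan, D., and Natarajan, K. Robustness to dependency in influence maximization. *Management Science*. doi:10.1287/mnsc.2021.03445. Preliminary version in *NeurIPS* 2020.

[Dachman-Soled et al., 2015] Dachman-Soled, D., Feldman, V., Tan, L.-Y., Wan, A., and Wimmer, K. Approximate resilience, monotonicity, and the complexity of agnostic learning. *SODA*. arXiv:1405.5268.

[He and Kempe, 2016] He, X. and Kempe, D. Robust influence maximization. *KDD*. arXiv:1602.05240.

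[Kalimeris et al., 2019] Kalimeris, D., Kaplun, G., and Singer, Y. Robust influence maximization for hyperparametric models. *ICML*.

[Kaski et al., 2026] Kaski, P., Mannila, H., and Mohapatra, C. K. Optimal union probability interval is NP-hard. arXiv:2605.03556.

[Kempe et al., 2003] Kempe, D., Kleinberg, J., and Tardos, É. Maximizing the spread of influence through a social network. *KDD*.

[Kilian, 1988] Kilian, J. Founding cryptography on oblivious transfer. *STOC*.

[Moore and Shannon, 1956] Moore, E. F. and Shannon, C. E. Reliable circuits using less reliable relays. *Journal of the Franklin Institute*, 262.

[Ogihara, 1995] Ogihara, M. Polynomial-time membership comparable sets. *SIAM Journal on Computing*, 24.

[Pitowsky, 1991] Pitowsky, I. Correlation polytopes: their geometry and complexity. *Mathematical Programming*, 50.

[Ramachandra, 2026] Ramachandra, A. Dimension dependent correlation gap bounds under restricted independence. arXiv:2609.02659.

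[Ramachandra and Natarajan, 2023] Ramachandra, A. and Natarajan, K. Tight probability bounds with pairwise independence. *SIAM Journal on Discrete Mathematics*, 37(2).

[Staib et al., 2019] Staib, M., Wilder, B., and Jegelka, S. Distributionally robust submodular maximization. *AISTATS*.

## Appendix A: Proofs for Section 3

### A.1 Proof of Lemma 1

Set

$$D=\lceil1000/\zeta\rceil,\qquad N=mD^2,\qquad h=\ell N^2D,\qquad w=h^2/N.$$

Take layers $V_0,\dots,V_\ell$. The two outer layers have $h$ nodes, and each inner layer has $w$ nodes. For $1\le i\le\ell$, include all edges from $V_{i-1}$ to $V_i$, each with probability $1/w$. These edges form *stage $i$*.

Choose $A_0\subset V_0$ and $A_\ell\subset V_\ell$, each of size $h/(mD)$. Join the entry to $A_0$, and $A_\ell$ to the exit, by sure edges. We work under $\theta_{ic}$.

A *crossing* is a path from $V_0$ to $V_\ell$. The expected number of live crossings is $h^2/w=N$. The expected number starting in $A_0$ is $D$, as is the expected number ending in $A_\ell$. The number doing both is $Z$, which has degree $\ell$ and mean $1/m$.

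**Intersecting crossings.** Condition on a fixed crossing $P$ being live. We bound the expected number $\kappa$ of other live crossings that share a node with $P$.

Classify such a crossing by the maximal intervals of layers on which it differs from $P$. These are proper subintervals of $\{0,\dots,\ell\}$, and different intervals involve different edges. An interior interval of $j$ layers contributes a factor at most $w^jw^{-(j+1)}=1/w$. An interval containing one outer layer contributes at most $h/w$.

There are at most $\ell^2$ intervals of the first kind and $2\ell$ of the second. Summing over nonempty sets of intervals gives

$$\kappa\le\exp\!\left(\frac{\ell^2+2\ell h}{w}\right)-1\le e^{3/(ND)}-1\le\frac6{ND}.$$

Let $Y$ count the live crossings in any fixed family, and put $y=\mathbb EY$. Node-disjoint crossings are independent, so

$$\mathbb E[Y(Y-1)]\le y(y+\kappa),\qquad \operatorname{Var}Y\le2y.$$

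Since $\kappa\le\mu$, this proves part 1.

Call an outcome *regular* if its live crossings are pairwise node-disjoint and the three counts with means $N,D,D$ are within 10% of those means. Markov's and Chebyshev's inequalities bound the probability of an irregular outcome by $N\kappa+600/D\le\zeta$.

**Rewiring.** In a regular outcome, let $U_i$ be the nodes of $V_i$ that lie on live crossings. Every live edge from $U_{i-1}$ to $U_i$ lies on a live crossing. These edges therefore form a perfect matching $\Pi_i$. Define the *skeleton* to consist of the sets $U_i$ and the states of all edges outside $\bigcup_i U_{i-1}\times U_i$.

Replace the $\Pi_i$ by arbitrary perfect matchings between the same sets. The set of nodes in $V_i$ reachable from $V_0$ does not change, by induction on $i$. Indeed, all of $U_i$ is still reached, and the edges entering other nodes are unchanged. Symmetrically, the set of nodes that reach $V_\ell$ does not change.

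Hence the sets $U_i$ are unchanged, and the new outcome is regular with the same skeleton. It has the same number of live edges, and so the same probability. Given the skeleton, the matchings are therefore independent and uniform.

**The hidden bit.** Given the skeleton, $Z$ depends only on the composition $\Pi_\ell\circ\dots\circ\Pi_1$, which is a uniform bijection. Thus

$$u:=\mathbb P(Z\ge1\mid\text{skeleton})\le\frac{(1.1D)^2}{0.9N}<2\mu.$$

On a regular outcome, set $\xi=1$ if $Z\ge1$. If $Z=0$, set $\xi=1$ with probability $(2\mu-u)/(1-u)$. On an irregular outcome, draw $\xi$ afresh from $\mathrm{Bernoulli}(2\mu)$. Then $\mathbb P(Z\ge1,\xi=0)\le\zeta$.

Fix a stage $i$. The composition remains uniform given the skeleton and all $\Pi_j$ with $j\ne i$. So $\xi$ has conditional mean $2\mu$ given these data, which determine every edge outside stage $i$. It also has conditional mean $2\mu$ given any irregular outcome. Therefore $\xi$ is independent of the edges outside stage $i$, taken together. Every set of fewer than $\ell$ edges misses some stage. ∎

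### A.2 Proof of Lemma 2

Fix a set $F$ of at most $t$ edges. Suppose that $F$ meets a relay in fewer than $\ell$ edges. By Lemma 1, those edges have their product distribution given all the bits and all the other relays. They can therefore be factored out.

The distribution of the rest of $F$ depends only on the bits of its plain edges and of the relays that it meets at least $\ell$ times. These bits have total weight at most $t$, so they are independent. Averaging over them restores the product distribution in each relay, independently across relays and plain edges. ∎

### A.3 Proof of Lemma 3

Every moment below has degree at most $t$, so (F2) applies.

**The base network.** The point-line incidence graph is $q$-regular. Two distinct lines share one point if their slopes differ, and none otherwise. The Gram matrix of the lines is therefore $qI+J-(I_q\otimes J_q)$, where $J$ and $J_q$ are all-ones matrices. Its eigenvalues are $q^2$, which is simple, together with $q$ and $0$.

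Splitting indicator vectors into constant and mean-zero parts gives the expander mixing bound [Alon and Chung, 1988]: any $x$ points and $y$ lines have at most $xy/q+\sqrt{qxy}$ incidences. For $x,y\le2\gamma q^2$, this is at most $6q^2$.

Call a point or line *dead* if its outgoing edge is dead. Let $Z_j$ be the path count of the relay to the pair $j$. The sum $\sum_jZ_j$ has mean $16q^2$ and variance at most $32q^2$. By Chebyshev's inequality, except with probability $2\gamma^3+\gamma^4$, both of the following hold:

- at most $2\gamma q^2$ points and at most $2\gamma q^2$ lines are dead;
- $\sum_jZ_j\ge8q^2$.

Suppose that these hold and the base network fails. Every pair with $Z_j\ge1$ then has a dead point and a dead line, so there are at most $6q^2$ such pairs. For nonnegative integers,

$$\sum_jZ_j(Z_j-1)\ge\sum_jZ_j-|\{j:Z_j\ge1\}|.\tag{1}$$

Let $X_j$ indicate that the point of $j$ is dead. Define $W=\sum_jZ_j(Z_j-1)$ if $r=1$, and $W=\sum_jX_jZ_j(Z_j-1)$ if $r=2$. In either case, (1) gives $W\ge2q^2$ on the event under consideration.

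The polynomial $W$ has degree at most $2\ell+r-1=t$, and $\mathbb EW\le512q\gamma^{r-1}$. By Markov's inequality, the base network fails with probability at most

$$2\gamma^3+\gamma^4+256\gamma^{r+1}=O(\gamma^{r+1}).$$

**One selection step.** Suppose that each copy fails with probability at most $\eta_0$. Let $Z_1,\dots,Z_L$ be the path counts of the selectors, with common mean $\mu\in\{\pi,\pi/2\}$. Chebyshev's and Markov's inequalities give

$$\mathbb P\Big(\sum_i Z_i<\tfrac{L\mu}2\Big)\le\frac8{L\mu},\qquad \mathbb P\Big(\sum_i Z_i(Z_i-1)\ge\tfrac{L\mu}4\Big)\le8\mu.$$

The second probability is zero for plain selectors. The probability that at least $L\mu/4$ copies fail is at most $4\eta_0/\mu$.

Outside these three events, (1) shows that more than $L\mu/4$ copies are reached, and one of them does not fail. The new failure probability is thus $O(\eta_0/\gamma+\gamma^2)$ for plain selectors and $O(\eta_0/\gamma+\gamma)$ for relays.

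For even $t$, the successive bounds are $O(\gamma^2)$ and $O(\gamma)$. For odd $t$, they are $O(\gamma^3)$, $O(\gamma^2)$ and $O(\gamma)$. ∎

### A.4 Proof of Lemma 4

Say that a block distribution has *excess* $(\varepsilon_2,\varepsilon_3)$ if it has the required marginals and, for $d=2,3$, each product of $d$ distinct coordinates has mean $1+\varepsilon_d$ times its mean under independence.

**The selected distribution.** Define $\nu_{\mathbf 1}$ by first drawing $X\sim\mathrm{Bernoulli}(\gamma)$. If $X=0$, set every $\xi_j=0$. Otherwise draw the $\xi_j$ independently with mean $\rho/\gamma=32\gamma\le1$.

A product of $j\ge1$ hidden bits, with or without the factor $X$, has mean $\gamma^{1-j}\rho^j$. Hence $\nu_{\mathbf 1}$ has excess $(\gamma^{-1}-1,\gamma^{-2}-1)$.

**Small excesses.** We claim that every excess with $\bar\varepsilon:=\max(|\varepsilon_2|,|\varepsilon_3|)$ below an absolute constant is attainable.

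Let $M=\sum_j\xi_j$. Under independence, $M\sim\mathrm{Binomial}(q,32/q)$. For large $q$, each of the values $0,1,2,3$ has probability bounded below by an absolute constant.

Starting from the product distribution, change the mass of $\{X=i,M=v\}$ by $\Delta_{iv}$ for $0\le v\le3$. Keep the distribution uniform within each such event. Put $b_j=\binom qj\rho^j\le32^j$ and $\varepsilon_0=\varepsilon_1=\varepsilon_4=0$. Choose the changes so that, for $0\le j\le3$,

$$\sum_{v=0}^3\binom vj\Delta_{1v}=\gamma b_j\varepsilon_{j+1},\qquad \sum_{v=0}^3\binom vj(\Delta_{0v}+\Delta_{1v})=b_j\varepsilon_j.$$

The coefficient matrix is a fixed triangular matrix with unit diagonal. Thus $|\Delta_{1v}|=O(\gamma\bar\varepsilon)$ and $|\Delta_{0v}|=O(\bar\varepsilon)$. For small $\bar\varepsilon$, all masses remain nonnegative. The equations with $j=0$ preserve the total mass and the mean of $X$.

By symmetry, a product of $j$ hidden bits has mean $\mathbb E\binom Mj/\binom qj$. Its product with $X$ has mean $\mathbb E[X\binom Mj]/\binom qj$. The equations therefore give the desired excess, proving the claim.

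**Cancellation.** Let $\chi(1)=1$ and $\chi(0)=-\pi/(1-\pi)$, so that $\mathbb E\chi(\sigma_i)=0$. For $\sigma\ne\mathbf 1$, choose $\nu_\sigma$ with excess

$$\varepsilon_2(\sigma)=(\gamma^{-1}-1)\prod_{i=1}^r\chi(\sigma_i),\qquad \varepsilon_3(\sigma)=-\frac{\pi^2(\gamma^{-2}-1)}{1-\pi^2}.$$

These have absolute values at most $2c$ and $2c^2$, so they are attainable for small $c$. The formula for $\varepsilon_2$ also holds at $\sigma=\mathbf 1$.

It remains to check that each product of at most $r+1$ distinct coordinates has its independent mean. There are three cases.

- With at most one block coordinate, this follows from the common marginals of the $\nu_\sigma$.
- With two block coordinates, some $\sigma_i$ is absent from the product. Averaging over it cancels $\varepsilon_2$.
- With three block coordinates, $r=2$ and no coordinate of $\sigma$ occurs. Since $\mathbb P(\sigma=\mathbf 1)=\pi^2$, the mean of $\varepsilon_3$ is zero. ∎

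### A.5 Proof of Lemma 5

We block $a$. The argument for $b$ exchanges points and lines.

Draw all selector bits independently. Given these, draw all blocks independently. A block has distribution $\nu_\sigma$, where $\sigma$ lists the bits of the $r$ selectors leading to its base copy. Draw the edges from lines to outputs independently of everything else.

To apply Lemma 2, let $F$ be a nonempty collection of bits of weight at most $t$. It suffices to show that the product of its centered bits has mean zero. This is immediate if $F$ contains the bit of an edge leaving a line, or consists only of selector bits. If $F$ meets some block in exactly one bit, it follows by conditioning on the selector bits and using part 1 of Lemma 4.

In the remaining case, every block met by $F$ contributes weight at least $\ell+1$. Since $2(\ell+1)>t$, exactly one block is met. A selector bit that does not lead to this block is independent of the block and of all other selector bits. We may therefore assume that $F$ lies within the block and its own $r$ selector bits.

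Among these bits, exactly $r$ belong to plain edges, and the others have weight $\ell$. Any $r+2$ of them have weight at least $r+2\ell=t+1$. Thus $|F|\le r+1$, and part 3 of Lemma 4 gives mean zero.

Lemma 2 now supplies $\theta\in\Theta_t$. Except with the stated probability, every relay with a live path has hidden bit 1. On this event, a live path to $a$ would use a base copy with $\sigma=\mathbf 1$, and a block in it with $X=0$ and some $\xi_j=1$. Part 2 of Lemma 4 excludes this. ∎

### A.6 Proof of Theorem 1

The number of relays in $H$ is polynomial in $1/\gamma$. Choose $1/\zeta$ to be six times that number. Lemmas 3 and 5 then give a $(t,\eta_0,1/6)$-fork in time polynomial in $t$ and $1/\eta_0$, for any $\eta_0>0$.

Given a $(t,\eta',\beta')$-fork, take three copies, called the parent and the two children. Use sure edges to feed the two outputs of the parent into the sources of the children. Join both $a$-outputs of the children to a new output $a$, and do the same for $b$. The result fails with probability at most $3\eta'$.

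To block $a$, sample the children independently from their distributions blocking $a$. If exactly one child leaks, sample the parent from the distribution blocking the output that feeds this child. Otherwise sample the parent from $\theta_{ic}$. By (F3), the joint distribution lies in $\Theta_t$. The new output $a$ is reached with probability at most $\beta'^2+2\beta'\cdot\beta'=3\beta'^2$. The same applies to $b$.

After $j$ rounds, the size has grown by a factor $O(3^j)$. The failure probability is at most $3^j\eta_0$, and the leak probability is at most $2^{-2^j}$. Take $j=\lceil\log\log(1/\beta)\rceil$ and $\eta_0=\eta/3^j$. ∎

### A.7 Proof of Theorem 2

**Simulating one circuit.** Write $x=\mathbf 1_A$. Since $\varphi$ is nondecreasing, $\varphi(A)=1$ if and only if

$$C(z,y)\ \vee\ \bigvee_{i\in T}(x_i\wedge\neg z_i)$$

is true for every $(z,y)$. Push negations to the inputs. This gives an AND/OR circuit of size $O(|C|)$ in the variables $x_i$ and the literals of $(z,y)$.

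Turn this circuit into a network, called a *unit*, using sure edges as wires.

- Join every input terminal to a hub node. The terminals themselves are not part of the unit.
- For each variable of $(z,y)$, feed a fork from the hub. Its outputs represent the two literals.
- Represent each OR gate by a single node.
- Represent each AND gate by a reversed fork, with inputs at $a,b$ and output at $s$.

The unit has two properties.

**(U1)** *If the set $A$ of reached inputs has $\varphi(A)=1$ and no fork fails, then the output is reached.*

Indeed, $A$ is nonempty, so the hub is reached. The reached literals then include a full assignment. By induction, every gate that is true under this assignment is reached.

**(U2)** *For each $A$ with $\varphi(A)=0$, one can assign blocking distributions to some of the forks with the following effect. If the reached inputs lie in $A$, the unit contains no seed, and none of these forks leaks, then the output is not reached.*

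To see this, fix $(z,y)$ making the circuit false. Block every false literal. At each false AND gate, choose one false input and block the other input. By induction, no false wire is reached.

**Protecting against internal seeds.** A *committee* consists of $K+1$ disjoint units. Place a committee at each vertex of a complete binary tree.

The units at the root compute $\varphi$ from $T$. Every other unit computes the conjunction of the $K+1$ outputs of its parent committee. A committee contains at most $\Phi=O(K(|C|+K))$ forks. Use Theorem 1 with failure probability at most $\eta/(2\Phi(1+\log n))$ and leak probability $n^{-2}$.

Let $Q$ bound $|T|$ plus the number of nodes in a committee. It is polynomial in $|C|,t,K,1/\eta$ and $\log n$. For large $c_0$, we have $n\ge4Q/\eta$. Let the depth of the tree be the largest $d\ge0$ with $2^{d+2}Q\le\eta n$. The terminals and committees then use at most $\eta n/2$ nodes.

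Divide the remaining nodes, called *pendants*, as evenly as possible among the leaf committees. Join one output of each leaf committee to its pendants by sure edges. Each leaf has at most $8Q/\eta+1$ pendants.

**Part (a).** By (U1), a pendant is reached unless a fork fails in one of the $d+1\le1+\log n$ committees above it. Under any $\theta\in\Theta_t$, this has probability at most $\eta/2$. Thus $f_t(S)\ge(1-\eta/2)^2n\ge(1-\eta)n$.

**Part (b).** Since $|S|\le K$, every committee has a unit containing no seed. In each seedless root unit, apply (U2) with $A=S\cap T$. In each other seedless unit, apply (U2) to the outputs of the parent units that contain seeds. These form a proper subset of its inputs, so their conjunction is false.

Give all remaining forks the distribution $\theta_{ic}$, and sample different forks independently. The result lies in $\Theta_t$. There are at most $n$ forks, so with probability at least $1-1/n$ none of the blocking distributions leaks.

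On this event, induction down the tree shows that no seedless unit has its output reached. A nonroot committee therefore contains a reached node only if it or its parent contains a seed. A pendant is reached only if it is a seed or its committee contains one. The exceptional event adds at most 1 to the expectation. Hence, for large $c_0$,

$$f_t(S)\le Q+K(3Q+8Q/\eta+2)+1\le B.\qquad∎$$

### A.8 Proof of Theorem 3

Let $J=\lceil3/\epsilon\rceil+1$. For $1\le j\le J$, let $\varphi_j(A)$ indicate that $g(A)\ge j/J$. Each $\varphi_j$ is nondecreasing, vanishes at $\emptyset$, and has a presenting circuit.

Apply Theorem 2 with $\eta=1/J$ to obtain networks $G_j$ on node sets $V_j$ of a common size $n'$. Identify their copies of $T$. No edge enters $T$, so (F1) and (F3) give

$$f_t(S)=\sum_{j=1}^Jf_t^{G_j}(S\cap V_j)-(J-1)|S\cap T|.$$

For $|S|\le K$, the first $\lfloor Jg(S\cap T)\rfloor$ summands lie in $[(1-1/J)n',n']$. The others are $o(n')$ as $n'\to\infty$, uniformly in $S$. The combined network has $Jn'-(J-1)|T|$ nodes. The error is therefore at most $2/J+o(1)$, which is below $\epsilon$ for large $n'$. ∎

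## Appendix B: Proof of Theorem 4

Each reduction starts from a formula $\psi$ of size $s$, which we may assume is large. It applies Theorem 2 with $n=\lceil s^{1/\delta}\rceil$, $K=\lfloor n^\delta\rfloor\ge s$, and any fixed $\eta\le1/2$. The circuits below have size bounded by a fixed polynomial in $s$ and $K$. Thus $B=n^{O(\delta)}$, and we choose $\delta$ so that $B\le n^{\epsilon/2}$.

**(a)** Use one terminal $v$ and the circuit $x_v\wedge\neg\psi(y)$. Then $\varphi(\{v\})=1$ exactly when $\psi$ is unsatisfiable.

**(b)** Start from the $\Sigma_2^p$-complete problem of deciding $\exists u\in\{0,1\}^k\ \forall y\ \psi(u,y)$, where $k\ge1$. Let $T$ consist of the $2k$ literals of $u$. Set $\varphi(A)=1$ in either of two cases:

- $|A|>k$;
- $A$ is the set of literals of an assignment $u$ for which $\forall y\ \psi(u,y)$ holds.

This function is nondecreasing and has a presenting circuit of polynomial size. It accepts a set of size at most $k$ exactly when the quantified formula is true. Since $k\le K$, Theorem 2 gives the gap.

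**(c)** Suppose that such an algorithm exists. We use it to decide whether $\psi$ is satisfiable. Call a partial assignment *extendable* if it extends to a satisfying assignment. We first show how to discard one of $K+1$ partial assignments $u_0,\dots,u_K$ without discarding the only extendable one.

Use terminals $v_0,\dots,v_K$. Call $v_j$ *good* if no $u_i$ with $i\ne j$ is extendable. Let $\varphi(A)$ indicate that $A$ contains a good terminal. This function is presented by

$$\bigvee_{j=0}^K\Big(x_j\wedge\big[\,y^{(j)}\text{ is not a satisfying extension of any }u_i\text{ with }i\ne j\,\big]\Big),$$

where the $y^{(j)}$ are separate universally quantified assignments.

Run the algorithm on the resulting network. It returns at most $K$ nodes, so it omits some $v_j$. Discard $u_j$.

If $u_i$ is the only extendable member of the list, then $v_i$ is the only good terminal. Its influence is at least $n/2$, while every set of at most $K$ nodes omitting it has influence at most $n^{\epsilon/2}$. The algorithm's output has influence at least $n^\epsilon/2>n^{\epsilon/2}$. It must therefore contain $v_i$, and $u_i$ survives.

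Now assign the variables of $\psi$ in order, keeping at most $K$ partial assignments. At each step, extend them in both ways and repeatedly discard one until at most $K$ remain. If $\psi$ is satisfiable, an extendable assignment always survives. Testing the final list decides satisfiability in polynomial time.

For a randomized algorithm with success probability at least $2/3$, halve the $\delta$ in the statement while keeping the networks above. Parts (a) and (b) are unaffected. The algorithm now returns at most $K/10$ nodes for large $s$, and we treat a larger output as empty. In each discarding step, run it $n$ times independently and discard $u_j$ for a terminal $v_j$ returned least often. That terminal occurs in at most a tenth of the runs. A unique good terminal occurs in more than half of them, except with probability $e^{-\Omega(n)}$. A union bound over the discarding steps gives NP $\subseteq$ BPP. ∎

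## Appendix C: Proofs for Sections 5 and 6

### C.1 Proof of Proposition 1

For $t<25$, use $f_t(S)\ge|S|\ge f^{ic}(S)/n$. Otherwise let $m=\lfloor t/25\rfloor\ge t/50$.

Explore from $S$ by repeatedly querying the first unqueried edge from a reached node to an unreached node. Let $Y$ count the live edges found, and let $\Lambda$ be the sum of $p_e$ over the queried edges. Stop when no such edge remains, or $Y=m$, or $\Lambda\ge2m$. Then

$$Y\le R-|S|,\qquad \min(R-|S|,m)\le Y+\Lambda/2.$$

Under $\theta_{ic}$, we have $\mathbb E\Lambda=\mathbb EY$. Consequently,

$$\mathbb E_{\theta_{ic}}Y\ge\tfrac23\min(1,m/n)\big(f^{ic}(S)-|S|\big).\tag{2}$$

We claim that every complete exploration history has at least half its independent probability under each $\theta\in\Theta_t$. A history specifies at most $m$ live edges and a set of dead edges with total probability at most $3m$. At most $6m$ of the dead edges have $p_e>1/2$. Condition on the specified states of these edges and of the live ones.

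The remaining specified edges are conditionally $18m$-wise independent. Under mutual independence, they would all be dead with probability $P\ge4^{-3m}$, since $1-p\ge4^{-p}$ for $p\le1/2$. The Bonferroni inequalities of orders $18m-1$ and $18m$ show that their conditional probability of all being dead is at least

$$P-\frac{(3m)^{18m}}{(18m)!}\ge P-2^{-18m}\ge P/2.$$

This proves the claim. It follows that $\mathbb E_\theta Y\ge\frac12\mathbb E_{\theta_{ic}}Y$. Combining this with (2) gives $f_t(S)\ge\frac13\min(1,m/n)f^{ic}(S)$, as required. ∎

### C.2 Proof of Corollary 1

The mixture lies between $\lambda f^{ic}$ and $f^{ic}$. The positive statements follow by maximizing $f^{ic}$ with the sampled greedy algorithm of [Kempe et al., 2003], or by estimating every singleton when $k=1$.

For the lower bound, use the networks in the proof of Theorem 4(c). A unique good terminal has mixture value at least $(1-\eta)n$. Every other singleton has value at most $\lambda n+B$, and $B=o(n)$. For a sufficiently small fixed $\eta$, a $(\lambda+\epsilon)$-approximation must return the good terminal. The same discarding procedure then decides satisfiability. ∎

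### C.3 Proof of Corollary 2

For any random variable $R\in[0,n]$,

$$n-\frac{\mathbb E[n-R]}{\alpha}\le CVaR_\alpha(R)\le\mathbb ER.$$

Take $\eta=\alpha/2$ in Theorem 2. The worst-case CVaR is then at least $n/2$ in case (a), and at most $B$ in case (b). These are the only properties of the objective used in the proof of Theorem 4. ∎
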